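# Representing Timed Languages Using Tree Automata: Bounds on Width and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akshay, Gastin and Krishna analyze a timed system by encoding its runs as graphs of bounded split-width and recognizing these graphs with a tree automaton. We determine how far the width can be reduced in the worst case, even when their graphs may be replaced by any other words with timing constraints that define the same timed language. Throughout, constraints are closed intervals and the system has $x\ge1$ clocks. For timed pushdown automata with $x\ge 2$, the optimal split-width is exactly $4x+2$. For multi-stack systems restricted to $k$ rounds, it is $\Theta(x\sqrt k)$ with two stacks and $\Theta(xk)$ with any larger number of stacks. With the parameters fixed and constants in unary, an automaton accepting only realizable graphs needs polynomially many states, and the same expressions give the order of the degree. The lower bounds are unconditional.

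## 1 Introduction

Timed automata [7] and timed pushdown automata (TPDA) [1] are traditionally analyzed through regions. Akshay, Gastin and Krishna [4] introduced an alternative, building on work for untimed systems [11, 18]. They view a run as a word with additional edges for its timing constraints, bound the split-width of these graphs, and build a tree automaton accepting decompositions of the realizable ones. For a system with $x$ clocks, their bounds are $x+4$ for timed automata, $4x+6$ for TPDA, and $O(xnk)$ for $n$ stacks used during $k$ rounds.

The width appears in the exponent of the running time, so one would like to reduce it. One may decompose the same graphs better, or one may change the graphs. The second route was taken in [6], where another encoding of TPDA has tree-width $3x+2$. A lower bound for one family of graphs therefore does not show the limits of the technique.

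In this paper, we prove lower bounds for all encodings at once. A *representation* of a timed language is any tree automaton whose terms denote realizable words with timing constraints, and whose realizations form that language. It may use arbitrary silent points, integer constants and timing edges, unrelated to the clocks and stacks of the system. We also improve the decompositions of [4] to meet these bounds.

The table gives our results on worst-case split-width. As in [4], all constraints are closed intervals, and we assume $x\ge1$.

| Systems | Bound in [4] | Upper bound here | Lower bound for every representation |
|---|---|---|---|
| timed automata | $x+4$ | unchanged | $x+2$ |
| TPDA | $4x+6$ | $\max(4x+2,\,2x+5)$ | $4x+2$ |
| 2 stacks, $k$ rounds | $O(xk)$ | $O(x\sqrt k)$ | $\Omega(x\sqrt k)$ |
| $n\ge3$ stacks, $k$ rounds | $O(xnk)$ | $(k+\lceil\log_2k\rceil+3)(2x+1)$ | $\Omega(xk)$ |
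| $n\ge7k^2$ stacks, $k$ rounds | $O(xnk)$ | the same | $(k-\frac12)(2x+1)$ |

Thus the number of stacks disappears from the multi-stack bound, while two stacks and three stacks behave differently. The same argument shows that the tree-width bound $3x+2$ of [6] cannot be lowered below $3x-1$.

Next, we turn to size. Fix $n$, $k$ and $x$, and write constants in unary. Our decompositions give representations, and emptiness tests, of polynomial size and time. The degree is $O(x\sqrt k)$ for two stacks and $O(xk)$ in general. We show that these degrees are optimal up to constant factors among representations of any width.

The main step is to show that the costs of stacks and clocks multiply. An exchange argument forces a representation to keep almost every push together with its pop, so some subterm must cut the time axis in many well-separated places. A perturbation argument forces the graph to contain $x$ disjoint chains of tight constraints in each direction along the time axis. Since constants are bounded, every chain has to be cut near every one of these places.

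Several ingredients have precedents. Untimed languages of bounded special tree-width are multiple context-free [2], so the hierarchy of [21] gives lower bounds independent of the encoding, but these do not account for clocks. Our exchange arguments are in the spirit of the interchange lemma [19] and of rectangle bounds in knowledge compilation [9]. Events at distance exactly one are the usual means of showing that many clocks are needed; see [14].

For untimed round-robin executions, treating one thread at a time is known to remove the number of threads from the exponent [10, 16], and [10] also gives conditional lower bounds on running time. A more general restriction of timed multi-stack systems is studied in [5]. Planarity of two-stack computations was exploited by Li [17], and we combine it with the grid argument of bidimensionality [12]. We are not aware of an earlier width bound sublinear in $k$ for two stacks, even without clocks. For three stacks we use monotone expanders [8] and Kannan's unraveling [15], following [13].

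## 2 Tree automata for timed languages

### 2.1 Preliminaries: timed systems and their graphs

A *system* $\mathcal S$ is a dense-timed multi-stack pushdown automaton [4, Section 6] with $n\ge0$ stacks and $x\ge1$ clocks. A transition reads a letter, tests a conjunction of clock constraints $y\in I$, performs at most one stack operation, and then resets some clocks. A pop tests the age of the popped symbol against an interval. All intervals have the form $[a,b]$ or $[a,\infty)$ with $a,b\in\mathbb N$. Accepting runs end with empty stacks. The size $|\mathcal S|$ counts constants in unary.

Timed automata and TPDA are the cases $n=0$ and $n=1$. A *round* is a sequence of $n$ possibly empty *contexts*, where the $p$-th context operates on no stack other than $p$. We write $\mathcal L(\mathcal S,k)$ for the set of timed words accepted within $k$ rounds. For $n\le1$ we impose no restriction.

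A *word with timing constraints* (TCW) is a finite linearly ordered set of points, each labeled by a letter or by $\varepsilon$. It has *successor edges* between consecutive points, and *timing edges* $u\curvearrowright^I v$ with $u<v$. A *realization* is a non-decreasing map $\mathsf{ts}$ from points to $\mathbb R_{\ge0}$ such that $\mathsf{ts}(v)-\mathsf{ts}(u)\in I$ for each timing edge. Points not labeled $\varepsilon$ are *visible*. Their labels form the *untimed word* of the TCW, and a realization turns this into a timed word.

In [4, Section 2.3], a run is preceded by a dummy transition resetting all clocks, and each transition is expanded into an interval of points. We call the result the *graph of the run*. We use only the following properties.

- **(G1)** Every point lies on at most one timing edge. There is a stack edge for each matching push and pop, and a clock edge for each clock constraint tested. An auxiliary clock $\zeta$ contributes a clock edge from the first to the last point of each transition.
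- **(G2)** For each clock $y$, the sources of $y$-edges within one transition are consecutive. They form a *reset block*. The edges leaving a reset block are nested, and they end before the next reset block of $y$.

### 2.2 Terms and representations

Graphs with some colored points, at most one of each color, are denoted by terms
$$\tau::=(i,a)\mid \mathsf{Add}^\gamma_{i,j}\,\tau\mid\mathsf{Forget}_i\,\tau\mid\mathsf{Rename}_{i,j}\,\tau\mid\tau\oplus\tau .$$
The first four operations create a point with color $i$ and label $a$, add a successor or timing edge between two colored points, remove a color, and exchange two colors. As in [6], the operation $\oplus$ takes the union of two graphs and fuses points of the same color. Fused points must have equal labels. The *tree-width* of a term is the largest number of colored points in one of its subterms, minus one.

A *split term* is one in which nothing is fused, and timing edges are added only in *atomic* subterms $\mathsf{Add}^{I}_{i,j}((i,a)\oplus(j,b))$. A *block* of a subterm is a connected component of its successor edges. The *split-width* of a split term is the largest number of blocks of a subterm. Other terms have split-width $\infty$. The split-width of a TCW is the least split-width of a term denoting it. This is the form in which split-width enters the automata of [4, Corollary 4.6].

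**Definition 2.1.** A *representation* of a timed language $L$ is a finite nondeterministic tree automaton, over a finite set of term symbols, such that:

- **(R1)** every accepted term denotes a TCW that has a realization;
- **(R2)** the timed words given by the realizations of these TCWs are exactly those of $L$.

Its split-width and tree-width are the suprema over its accepted terms.

Condition (R1) makes the automaton empty exactly when $L$ is. It does not restrict the achievable widths, since realizability is MSO-definable [3, 4] and can be enforced by a product construction. We use the following result of [4, Corollary 4.6, Theorem 5.1 and Proposition 6.2].

**Theorem 2.2 ([4]).** Let $n\ge1$, and suppose that the graphs of all accepting $k$-round runs of $\mathcal S$ have split-width at most $K$. Then $\mathcal L(\mathcal S,k)$ has a representation of split-width at most $K$, with $2K$ colors and of size
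$$(nk|\mathcal S|)^{O(K)}\,2^{O(nK^2(x+1))}.$$
It can be built and tested for emptiness within a time bound of the same form.

## 3 Bounding the width from above

For a subset $U$ of a linear order, let $\beta(U)$ be its number of maximal intervals. An *atom* of the graph of a run is either the two ends of a timing edge, or a point on no timing edge.

A *decomposition* is a binary tree of sets. Its root is the set of all points, its leaves are the atoms, and each inner node is the disjoint union of its children $U_1,U_2$. Its *cost* is the maximum of $2$ and all the sums $\beta(U_1)+\beta(U_2)$. A decomposition of cost $b$ gives a term of split-width at most $b$: at each inner node, apply $\oplus$ and then add the successor edges between $U_1$ and $U_2$.

We also decompose the run itself, viewed as a sequence of transitions. Its atoms are the matching push-pop pairs and the transitions without stack operation.

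To pass from runs to graphs, we let the source of each clock edge follow its target. Call a point *main* if it is not the source of a clock edge. For a set $J$ of main points, let $\widehat J$ consist of $J$ and the sources of the clock edges ending in $J$.

**Lemma 3.1.** If $J$ is an interval in the sequence of main points, then $\beta(\widehat J)\le2x+3$. If $J$ is the set of main points of an interval of transitions, then $\beta(\widehat J)\le2x+1$.

*Proof.* Let $H$ be the interval of points that ends at $\max J$ and starts just after the last main point preceding $J$, or at the first point if there is none. For each clock $y$, including $\zeta$, let $A_y$ and $B_y$ be the sets of sources of the $y$-edges that cross the left and the right border of $H$, respectively. Then
$$\widehat J=\Big(H\setminus\bigcup_yB_y\Big)\cup\bigcup_y(A_y\setminus B_y).$$
By (G2), each of $A_y,B_y$ is empty or a prefix of one reset block. Hence $B_y$ and $A_y\setminus B_y$ are intervals. Removing or adding an interval increases $\beta$ by at most one, so $\beta(\widehat J)\le1+2(x+1)$.

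In the second case $H$ is a union of transitions, because each transition ends with a main point. Then $A_\zeta=B_\zeta=\emptyset$. ∎

**Lemma 3.2.** Let $b\ge4$. If a run has a decomposition of cost at most $b$, then its graph has split-width at most $b(2x+1)$.

*Proof.* Replace each set of transitions by $\widehat J$, where $J$ is its set of main points. By Lemma 3.1, this multiplies the cost by at most $2x+1$.

Each leaf now corresponds to one or two transitions. Detach their main points one at a time from the ends of these transitions, each with its source if it has one. Keep the stack edge, if any, for last. Each step detaches an atom and leaves at most two intervals of main points. It therefore costs at most $2+2(2x+3)\le4(2x+1)$. ∎

With one stack, the expensive steps can all be made between transitions, where the clock $\zeta$ costs nothing.

**Theorem 3.3.** The graph of every accepting run of a TPDA has split-width at most $\max(4x+2,\,2x+5)$.

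*Proof.* We decompose $\widehat J$, where $J$ is the set of main points of a well-nested interval of transitions. Initially this interval is the whole run.

If the interval is a concatenation of two shorter well-nested intervals, we split it accordingly. By Lemma 3.1 this costs at most $2(2x+1)$.

Otherwise it is a single transition without stack operation, or it consists of a push, a well-nested interior and the matching pop. Detach main points, with their sources, one at a time from the two ends of $J$. The two ends of the outer stack edge are detached together, once both are exposed. Continue until only the interior, if any, remains. Each step detaches an atom and leaves one interval of main points, so it costs at most $2+(2x+3)$. ∎

## 4 Bounding the width from below

### 4.1 Patterns and their timed languages

A *pattern* $\pi$ consists of *segments* $1,\dots,h$ and a partial matching on them. Each matched pair is assigned a stack, and pairs with the same stack do not cross. We read each pair as a push followed by a pop. We call $\pi$ an *$(n,k)$-pattern* if the resulting sequence of operations fits in $k$ rounds of $n$ stacks. Note that $h$ rounds always suffice.

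Let $L(\pi,x)$ be the set of timed words $(a_1,t_1)\cdots(a_\ell,t_\ell)$ over $\{1,\dots,h\}\times\{0,1\}$ satisfying the following conditions.

- **(L1)** The untimed word is $w_1\cdots w_h$ with $w_s\in(\{s\}\times\{0,1\})^+$. If $s$ and $s'$ are matched, the bits of $w_{s'}$ are those of $w_s$ in reverse order.
- **(L2)** $t_{j+x}-t_j=1$ for $1\le j\le\ell-x$.

If $\pi$ is an $(n,k)$-pattern, then $L(\pi,x)=\mathcal L(\mathcal S,k)$ for a system with $n$ stacks and $x$ clocks. For each matched pair $s<s'$, the system pushes $w_s$ on the assigned stack and pops it while reading $w_{s'}$, allowing any age. At position $j$, it tests that clock number $j\bmod x$ equals $1$ (if $j>x$) and resets that clock.

We describe how a subterm can meet a very long word of this language. Identify segment $s$ with the real interval $(s-1,s)$. For matched $s,s'$, let $\sigma(z)=s+s'-1-z$ on both segments. On unmatched segments, let $\sigma$ be the identity.

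A *cut* is a finite union $C$ of subintervals of $(0,h)$, considered up to finitely many points. Its *boundary* $\partial C$ is the set of $z\in(0,h)$ at which membership in $C$ changes. Its *measure* $\mu(C)$ is its length divided by $h$. It is *symmetric* if $\sigma(C)=C$. A *fork* is a pair $(C_1,C_2)$ of disjoint symmetric cuts with
$$\mu(C_2)\le\mu(C_1)\le\tfrac35\le\mu(C_1)+\mu(C_2).$$
Finally, let
$$\alpha(\pi)=\min\{\,|\partial C| : C\text{ symmetric},\ \tfrac3{10}\le\mu(C)\le\tfrac35\,\}.$$
Every fork satisfies $|\partial C_1|\ge\alpha(\pi)\ge1$.

### 4.2 A lower bound for every representation

**Theorem 4.1.** For every representation $\mathcal A$ of $L(\pi,x)$, there is a fork $(C_1,C_2)$ such that

1. the tree-width of $\mathcal A$ is at least $x\,|\partial C_1\cup\partial C_2|-1$;
2. the split-width of $\mathcal A$ is at least $\sum_{i=1,2}\max\big(1,\ (x+\tfrac12)|\partial C_i|\big)$.

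In particular, these widths are at least $x\alpha(\pi)-1$ and $(x+\frac12)\alpha(\pi)+1$, respectively.

*Proof.* Let $K$ bound the number of colors, and $M$ the finite constants, in the symbols of $\mathcal A$.

Consider an occurrence of a subterm $\theta$ in an accepted term. Points of the TCW that belong to $\theta$ are *inside*, and the others are *outside*. The points colored in $\theta$ are its *ports*. An edge incident with an inside point that is not a port must have been added in $\theta$. Hence every edge between inside and outside has a port as an end, and an interval without ports lies entirely on one side.

**Keeping pushes with their pops.** Let $W_N$ be the set of untimed words satisfying (L1) in which every $w_s$ has length $N$, and put $\ell=hN$. For matched $s,s'$, position $j$ in $w_s$ and position $(s+s'-1)N+1-j$ are *twins*. Twins carry the same bit. A subterm *separates* two twins if exactly one of them is inside.

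**Claim 4.2.** For all large $N$, there is $w\in W_N$ such that no subterm of an accepted term with untimed word $w$ separates more than $\sqrt N$ pairs of twins.

*Proof.* Fix an accepting run on each accepted term with untimed word in $W_N$. The ports of a subterm $\theta$ divide the remaining points into at most $K+1$ possibly empty intervals, which we call *gaps*. The *type* of $\theta$ records:

- the state at $\theta$, and the colors and labels of the ports in their linear order;
- for each gap, whether it is empty, inside or outside, and its number of visible points;
- for each empty gap between two ports, whether their successor edge is added in $\theta$.

There are $O(N^{K+1})$ types, and the type determines which positions are inside.

Let $\theta,\theta'$ be subterms of the same type, in accepted terms $\tau,\tau'$ with untimed words $w,w'\in W_N$. Replace $\theta'$ by $\theta$ in $\tau'$. The new term is accepted. Its points are the ports, the inside gaps from $\tau$ and the outside gaps from $\tau'$. Successor edges connect them in the order recorded by the type. Its untimed word therefore agrees with $w$ inside and with $w'$ outside.

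By (R1) and (R2), this word satisfies (L1). So $w$ and $w'$ have the same bit on every separated pair of twins. A type separating more than $\sqrt N$ pairs thus occurs for at most a fraction $2^{-\sqrt N}$ of $W_N$. The claim follows, since $O(N^{K+1})\,2^{-\sqrt N}<1$ for large $N$. ∎

**Chains of tight constraints.** Give the word of Claim 4.2 the timestamps $t_j=j/x$. The resulting timed word lies in $L(\pi,x)$. By (R2), it comes from an accepted term $\tau_N$ and a realization $\mathsf{ts}$.

Every constraint of this TCW can be written as $\mathsf{ts}(v)-\mathsf{ts}(u)\ge d$, with $d$ an integer and $|d|\le M$. We regard it as an *arc* from $u$ to $v$. A successor edge gives only a forward arc, with $d=0$. A timing edge gives a forward arc for its lower bound, and a backward arc for its upper bound if that is finite. An arc is *tight* if equality holds. The two ends of a tight arc have timestamps with the same fractional part, at distance at most $M$.

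**Claim 4.3.** If $j\equiv j'\pmod x$, there is a directed path of tight arcs from position $j$ to position $j'$.

*Proof.* Let $R$ be the set of points reachable from position $j$ along tight arcs. No arc leaving $R$ is tight. Adding a small enough $\eta>0$ to all timestamps in $R$ therefore gives another realization. By (R2), its timed word satisfies (L2). Hence a position $i\le\ell-x$ lies in $R$ if and only if position $i+x$ does. ∎

**Passing to a limit.** In $\tau_N$, take a minimal subterm with more than $3\ell/5$ visible points. For large $N$ it has the form $\theta_1\oplus\theta_2$. We name the operands so that $\theta_1$ has at least as many visible points as $\theta_2$.

*Place* each point $v$ at the real number $x\cdot\mathsf{ts}(v)/N$. Position $j$ is then placed at $j/N$. Pass to a subsequence of values of $N$ along which the numbers of ports of $\theta_1$ and $\theta_2$ are constant and their places converge in $[0,\infty]$. Let $Z$ be the finite set of limits.

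Consider a component of $(0,h)\setminus Z$. Any compact subinterval of it contains no port for large $N$. The points placed in that subinterval are then all inside $\theta_i$ or all outside. After passing to a further subsequence, this side eventually depends only on the component and on $i$. Let $C_i$ be the union of the components that are inside $\theta_i$.

The proportion of positions inside $\theta_i$ tends to $\mu(C_i)$. The cuts $C_1,C_2$ are disjoint, because points common to $\theta_1$ and $\theta_2$ are ports. If $C_i$ were not symmetric, some interval of positive length would lie in $C_i$ while its image under $\sigma$ lay outside. Then $\theta_i$ would separate $\Omega(N)$ pairs of twins, contrary to Claim 4.2. So $(C_1,C_2)$ is a fork.

**Counting at a boundary point.** For $z\in\partial C_1\cup\partial C_2$, call $[z-2\delta,z+2\delta]$ its *window*, and $[z-2\delta,z-\delta]$ and $[z+\delta,z+2\delta]$ its *flanks*. Choose $\delta>0$ so that the windows lie in $(0,h)$, are disjoint, and meet $Z$ only at their centers. Take $N$ in the subsequence so large that:

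- $xM/N<\delta$;
- each flank contains $x$ consecutive positions;
- each flank lies on the side of $\theta_i$ prescribed by $C_i$, for $i=1,2$.

Fix $i$, a point $z\in\partial C_i$, and a residue modulo $x$. Choose positions $j,j'$ with this residue in the left and the right flank, and a tight path from $j$ to $j'$. On this path, take the first point placed at or after $z+\delta$, and the last point before it placed at or before $z-\delta$. Each arc changes the place by less than $\delta$. So the subpath between these two points runs from the left flank to the right flank, within the window. Likewise, a tight path from $j'$ to $j$ has a subpath within the window from the right flank to the left one.

One flank is inside $\theta_i$ and the other is outside. The window therefore contains a tight arc leaving $\theta_i$ and a tight arc entering $\theta_i$. The timestamps of their ends have the same fractional part as $j/x$, so arcs obtained from different residues share no point.

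Each of these arcs has a port as an end. Every window thus contains at least $x$ ports of $\theta_1$ or $\theta_2$. All of them are colored in $\theta_1\oplus\theta_2$, which proves (1).

For (2), we may assume that $\tau_N$ is a split term. The subterm $\theta_1\oplus\theta_2$ has more than two points, so it is not part of an atomic subterm. Hence no timing edge joins the inside of $\theta_i$ to its outside, and the arcs found above come from successor edges. A successor edge gives only one arc. So the window of each $z\in\partial C_i$ contains at least $2x$ successor edges joining the two sides.

The points in this window form an interval that starts on one side and ends on the other. The number of such edges is therefore odd, and hence at least $2x+1$. Each block of $\theta_i$ is incident with at most two of them. Thus $\theta_i$ has at least $(x+\frac12)|\partial C_i|$ blocks, and it always has at least one. The numbers of blocks add up in $\theta_1\oplus\theta_2$, which proves (2). ∎

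### 4.3 Timed automata and TPDA

For TPDA we use the *tripod*, the one-stack pattern with $h=6$ and pairs $\{1,6\}$, $\{2,3\}$, $\{4,5\}$.

**Lemma 4.4.** Let $C$ be a symmetric cut of the tripod. If $0<\mu(C)<1$, then $|\partial C|\ge2$. If $\frac13<\mu(C)<\frac23$, then $|\partial C|\ge4$.

*Proof.* By symmetry, membership in $C$ is the same near $0$ and near $6$. So $|\partial C|$ is even, which gives the first statement.

Suppose that $\partial C=\{z,z'\}$. If one of these points is not an integer, the other is its image under $\sigma$. Their distance is then greater than $4$ for the pair $\{1,6\}$, and less than $2$ for the other pairs. If both are integers, they lie in $\{1,3,5\}$, since symmetry excludes $2$ and $4$. Their distance is then $2$ or $4$. In all cases $\mu(C)\le\frac13$ or $\mu(C)\ge\frac23$. ∎

**Theorem 4.5.** Let $x\ge1$.

1. For some timed automaton with $x$ clocks, every representation of its language has split-width at least $x+2$ and tree-width at least $x-1$.
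2. For some TPDA with $x$ clocks, every representation of its language has split-width at least $4x+2$ and tree-width at least $3x-1$.

For $x\ge2$, the least split-width that suffices to represent the language of every TPDA with $x$ clocks and closed constraints is exactly $4x+2$.

*Proof.* For (1), apply Theorem 4.1 to the pattern with one unmatched segment, and round up.

For (2), apply it to the tripod. If $\mu(C_1)\ge\frac25$, then $|\partial C_1|\ge4$ by Lemma 4.4, and both bounds follow. Otherwise $\frac15<\mu(C_2)\le\mu(C_1)<\frac25$. Each cut then has at least two boundary points, which gives split-width at least $4x+2$. The two cuts are neither equal nor complementary, so their boundaries differ. Hence $|\partial C_1\cup\partial C_2|\ge3$.

The last statement follows from (2), Theorem 3.3 and Theorem 2.2. ∎

## 5 Bounding the number of states

A representation might conceivably save states by using a larger width. We now bound its number of states regardless of width. The idea is to let clock values carry data across each boundary point.

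**Theorem 5.1.** Fix an $(n,k)$-pattern $\pi$ and $x\ge1$. For each $m\ge2$, there is a system $\mathcal S_m$ with $n$ stacks, $x$ clocks and size $O(m^{10})$ such that every representation of $\mathcal L(\mathcal S_m,k)$ has at least $m^{x\alpha(\pi)}$ states. The implicit constant depends only on $\pi$ and $x$.

*Proof.* Put $c=x-1$ and $\alpha=\alpha(\pi)$. Let $\Gamma_N$ be the multigraph on $\{1,\dots,\ell\}$, where $\ell=hN$, with the following edges:

- a *path edge* $\{j,j+1\}$ for each $j<\ell$;
- an edge for each pair of twins;
- if $c\ge1$, a *jump edge* $\{j,j+c\}$ for each $j\le\ell-c$.

Its maximum degree is at most $5$.

**Claim 5.2.** For some $N\ge2$, every set $U$ of vertices with $3\ell/10\le|U|\le3\ell/5$ is left by at least $x\alpha$ edges.

*Proof.* Otherwise choose a counterexample $U_N$ for each $N\ge2$. Boundedly many path edges leave $U_N$, so it has boundedly many maximal intervals. Along a subsequence, their endpoints divided by $N$ converge and define a cut $C$ with $\frac3{10}\le\mu(C)\le\frac35$. This cut is symmetric, since boundedly many pairs of twins are separated.

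Take disjoint windows around the points of $\partial C$, as in Section 4.2. For large $N$, one flank of each window is in $U_N$ and the other is outside it. The path edges, and the jump edges of the $c$ residues, give $x$ edge-disjoint paths between the flanks within the window. Each path contains an edge leaving $U_N$. This gives at least $x|\partial C|\ge x\alpha$ edges, a contradiction. ∎

**The system.** Fix such an $N$. For a map $f$ from the edges of $\Gamma_N$ to $\{0,\dots,m-1\}$, let the letter $a^f_j$ record $j$ and the values of $f$ on the edges at $j$. The untimed words accepted by $\mathcal S_m$ will be exactly
$$w_f=a^f_1\,\#^{m-1}\,a^f_2\,\#^{m-1}\cdots a^f_\ell\,\#^{m-1}.$$

One clock makes consecutive letters exactly one time unit apart. The state stores the current position and the last letter other than $\#$, which allows the system to check agreement on path edges. Agreement on twin edges is checked with the stacks assigned by $\pi$, within $k$ rounds.

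The other $c$ clocks handle jump edges. Suppose the letter with index $j$ gives the value $v$ to the edge $\{j,j+c\}$. The system resets clock number $j\bmod c$ exactly $v$ time units after reading that letter. When the letter with index $j+c$ gives the value $v'$ to this edge, the system tests that the clock equals $cm-v'$. No other reset of this clock intervenes, so the test succeeds exactly when $v=v'$.

There are $O(m^5)$ letters, $O(m^6)$ states and $O(m^{10})$ transitions. All constants are at most $xm$.

**Counting states.** Take any representation. For each $f$, choose an accepted term with untimed word $w_f$ and an accepting run on it. Take a minimal subterm containing more than $3\ell/5$ of the letters $a_j^f$. Its larger operand $\theta_f$ contains between $3\ell/10$ and $3\ell/5$ of them. Let $U_f$ be the set of their indices, and $q_f$ the state at $\theta_f$.

Suppose $q_f=q_g$. Exchanging $\theta_f$ and $\theta_g$ gives two accepted terms. By (R1) and (R2), each has an untimed word of the above form, so its letters agree on every edge. Let $e=\{u,v\}$ be an edge with $u\in U_f$ and $v\notin U_f$.

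- If $u\in U_g$, the term in which $\theta_g$ replaces $\theta_f$ contains $a_u^g$ and $a_v^f$.
- If $u\notin U_g$, the term in which $\theta_f$ replaces $\theta_g$ contains $a_u^f$ and $a_u^g$.

In both cases $f(e)=g(e)$. By Claim 5.2, the maps $g$ with $q_g=q_f$ form at most a fraction $m^{-x\alpha}$ of all maps. So there are at least $m^{x\alpha}$ states. ∎

The pattern with one segment already shows that the degree $O(x)$ obtained in [4] for timed automata and TPDA is optimal up to a constant factor.

## 6 Multi-stack systems with bounded rounds

By Lemma 3.2 and Theorems 4.1 and 5.1, two questions remain, and neither involves clocks. We need cheap decompositions of $k$-round runs, and $(n,k)$-patterns with large $\alpha$.

### 6.1 Decomposing runs

The strategy of [4, Lemma 6.1] separates all stacks at once. We instead remove one stack at a time, in small pieces.

**Lemma 6.1.** An accepting $k$-round run, with any number of stacks, has a decomposition of cost at most $k+\lceil\log_2k\rceil+3$.

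*Proof.* Let $U_p$ be the set of transitions in the contexts of stack $p$, counting the dummy transition in the first context. Let $V_p=U_1\cup\dots\cup U_p$. A *$p$-interval* is an interval for the order induced on $U_p$. A *break* is a pair of consecutive elements of $U_p$ in different rounds. The sequence $U_p$ is well-nested and has at most $k-1$ breaks.

If $A\subseteq U_p$ is a union of $t$ $p$-intervals, then
$$\beta(V_{p-1}\cup A)\le k+t.\tag{$*$}$$
Indeed, $V_{p-1}$ meets each round in a prefix, and the context of stack $p$ follows that prefix. So each maximal interval of $V_{p-1}\cup A$ starts at the beginning of a round or of one of the $p$-intervals.

For $p=n,\dots,1$, we pass from $V_p$ to $V_{p-1}$ by *erasing* $U_p$. A well-nested $p$-interval $J$ is erased by the first of the following rules that applies.

1. If $J$ has no break, detach it. It is a well-nested interval of the run and has a decomposition of cost at most $3$.
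2. If the first and last transitions of $J$ are matched, detach this pair and erase the rest.
3. Otherwise $J$ is a concatenation of two shorter well-nested $p$-intervals. First erase one that has at most half of the breaks, then erase the other.

A $p$-interval is left waiting only during the first call in rule 3, and that call at least halves a positive number of breaks. So at most $\lceil\log_2k\rceil$ intervals are waiting at any time. What remains of $U_p$ is always a union of at most $\lceil\log_2k\rceil+1$ $p$-intervals. Every detached piece has $\beta\le2$, and $(*)$ gives the bound. ∎

For two stacks we use the following result of Robertson, Seymour and Thomas [20]: a planar graph with no $g\times g$ grid minor has tree-width less than $6g$.

**Lemma 6.2.** An accepting $k$-round run with two stacks has a decomposition of cost at most $36\lceil\sqrt{2k}\,\rceil+2$.

*Proof.* Let $G$ be the graph on the transitions, with edges between consecutive transitions and between matching pushes and pops. Drawing the two stacks on opposite sides of a line shows that $G$ is planar.

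Call an edge between consecutive transitions in different contexts a *switch*. There are fewer than $2k$ switches. Deleting them leaves a disjoint union of two outerplanar graphs, which has tree-width at most $2$.

Put $s=\lceil\sqrt{2k}\,\rceil$. A $3s\times3s$ grid minor would give $s^2\ge2k$ disjoint subgraphs of $G$, each with a $3\times3$ grid minor. This grid has tree-width $3$, so each subgraph would contain a switch, which is impossible. Hence $G$ has a tree decomposition with bags of size at most $18s$.

Make this tree rooted and binary, and give each atom its own leaf whose bag contains it. For a node $t$, let $T_t$ be the union of the atoms whose leaves lie below $t$. Every edge of $G$ leaving $T_t$ has an end in the bag of $t$. So at most $36s$ pairs of consecutive transitions are separated by $T_t$, and $\beta(T_t)\le18s+1$. After empty and repeated sets are discarded, the sets $T_t$ form the required decomposition. ∎

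### 6.2 Patterns with large boundaries

We use the monotone expanders of Bourgain and Yehudayoff [8]. There are constants $d$ and $\epsilon>0$ such that, for every sufficiently large $r$, there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ from $\{1,\dots,r\}$ to itself with
$$\Big|\bigcup_i\psi_i(A)\Big|\ge(1+\epsilon)|A|\qquad\text{whenever }|A|\le r/2.$$

**Lemma 6.3.** For every $k\ge1$ there are

1. a $(2,k)$-pattern with $\alpha=\Omega(\sqrt k)$;
2. a $(3,k)$-pattern with $\alpha=\Omega(k)$;
3. a $(7k^2,k)$-pattern with $\alpha\ge2k-1$.

*Proof.* Since $\alpha\ge1$ always holds, we may assume that $k$ is large in (1) and (2), and that $k\ge2$ in (3).

**From graphs to patterns.** Let $G$ be a graph with $v$ linearly ordered vertices and with degrees between $1$ and $\Delta$. Suppose its edges are assigned stacks so that edges with the same stack do not cross. Parallel edges with different stacks are allowed.

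Replace each vertex by one segment per incident edge. List first the edges going left and then those going right, each group in decreasing order of the other endpoint. Matching the two segments of each edge gives a pattern with $v\le h\le\Delta v$.

Take a cut $C$ attaining $\alpha$. Let $I$ be the set of vertices whose segments all lie in $C$, let $O$ be the set of those whose segments all avoid $C$, and let $D$ contain the rest. Each vertex of $D$ has a boundary point in the interior of its interval. By symmetry of $C$, no edge joins $I$ and $O$. Both $C$ and its complement have length at least $3v/10$, so
$$|D|\le\alpha,\qquad |I|,|O|\ge\frac{3v}{10\Delta}-\alpha.\tag{$**$}$$

**Two stacks.** Take the $r\times r$ grid with $r=\lfloor\sqrt k/2\rfloor$. List its rows in order, in alternating directions. Assign the edges between rows $i$ and $i+1$ to stack $1$ or $2$ according to the parity of $i$. Edges within a row join consecutive vertices and may use stack $1$. Since $h\le4r^2\le k$, we obtain a $(2,k)$-pattern.

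Suppose $\alpha<r$. The rows and columns avoiding $D$ form a connected set, which lies in one of $I,O$. Each vertex of the other set lies in both a row and a column meeting $D$, so that set has at most $\alpha^2$ vertices. By $(**)$, we get $\alpha^2+\alpha\ge3r^2/40$. In either case $\alpha=\Omega(r)$.

**Three stacks.** Put $r=\lfloor k/(6d)\rfloor$. Take vertices $(i,u)$ for $1\le i\le2d$ and $1\le u\le r$, again listed row by row in alternating directions. Join $(i,u)$ to $(i+1,u)$ using stack $1$ or $2$, according to the parity of $i$. Join $(2i-1,u)$ to $(2i,\psi_i(u))$ using stack $3$, whenever $\psi_i(u)$ is defined. These last edges do not cross because $\psi_i$ is increasing. We have $\Delta=3$ and $h\le6dr\le k$.

A column avoiding $D$ lies in $I$ or in $O$. Let $A$ be the set of columns of the less frequent of these two kinds, so $|A|\le r/2$. No $\psi_i(A)$ contains a column of the other kind. Hence $\epsilon|A|\le\alpha$. The corresponding set $I$ or $O$ has at most $2d(|A|+\alpha)$ vertices. By $(**)$,
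$$2dr/10-\alpha\le2d\,(1+1/\epsilon)\,\alpha,$$
and so $\alpha=\Omega(r)$.

**Many stacks.** Use stacks $(p,i)$ for $1\le p\le7k$ and $1\le i<k$, ordered lexicographically. Round $i$ consists of one *cell* for each $p$, in increasing order of $p$. This cell has a segment popping stack $(p,i-1)$ if $i>1$, followed by a segment pushing on stack $(p,i)$ if $i<k$. The $k$ cells with the same $p$ form a *column*, of measure $1/(7k)$.

Suppose a cut $C$ attaining $\alpha$ has fewer than $2k-1$ boundary points. The columns with a boundary point in the interior of a cell have total measure less than $\frac27<\frac3{10}$. By symmetry, every other column lies in $C$ or avoids $C$. Hence there is a column of each kind. The $2k$ cells of these two columns alternate along $(0,h)$. This forces $2k-1$ boundary points, a contradiction. ∎

### 6.3 Width and size

Put $\varphi=\sqrt k$ if $n=2$, and $\varphi=k$ if $n\ge3$.

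**Theorem 6.4.** Let $n\ge2$ and $k,x\ge1$. Consider systems $\mathcal S$ with $n$ stacks, $x$ clocks, closed constraints and constants in unary. The following hold, with absolute constants in $O$ and $\Omega$.

1. Every $\mathcal L(\mathcal S,k)$ has a representation whose split-width and tree-width are $O(x\varphi)$, and whose split-width is at most $(k+\lceil\log_2k\rceil+3)(2x+1)$. Its size, and the time needed to decide emptiness, are at most $g(n,k,x)\,|\mathcal S|^{O(x\varphi)}$ for some function $g$.
2. For some $\mathcal S$, every representation of $\mathcal L(\mathcal S,k)$ has split-width $\Omega(x\varphi)$ and tree-width at least $\Omega(x\varphi)-1$. If $n\ge7k^2$, then $\mathcal S$ can be chosen so that the split-width is at least $(k-\frac12)(2x+1)$.
3. There are arbitrarily large $\mathcal S$ for which every representation of $\mathcal L(\mathcal S,k)$, of any width, has $|\mathcal S|^{\Omega(x\varphi)}$ states.

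*Proof.* For (1), combine Lemmas 6.1 and 6.2 with Lemma 3.2 and Theorem 2.2. For (2) and (3), apply Theorems 4.1 and 5.1 to the patterns of Lemma 6.3, leaving any extra stacks unused. In (3) we use that $m\le|\mathcal S_m|\le m^{11}$ for large $m$. ∎

## 7 Conclusion

For closed constraints, we have determined the split-width needed to represent TPDA languages exactly when there are at least two clocks. For bounded rounds we have determined it up to a constant factor, and up to a factor $1+o(1)$ when $k\to\infty$ and $n\ge7k^2$. In each case the graphs of [4] attain the bound once they are decomposed differently.

Some gaps remain. The optimum lies between $x+2$ and $x+4$ for timed automata, and it is $6$ or $7$ for TPDA with one clock. We do not know the leading constants for a fixed number $n\ge2$ of stacks. Finally, our lower bounds apply to tree automata that preserve the timed language. They do not exclude faster emptiness algorithms that discard this information.

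## References

[1] P. A. Abdulla, M. F. Atig, J. Stenman. Dense-timed pushdown automata. LICS 2012.

[2] C. Aiswarya, P. Baumann, P. Saivasan, L. Schütze, G. Zetzsche. Bounded treewidth, multiple context-free grammars, and downward closures. arXiv:2512.01973.

[3] S. Akshay, P. Gastin, V. Jugé, S. N. Krishna. Timed systems through the lens of logic. LICS 2019.

[4] S. Akshay, P. Gastin, S. N. Krishna. Analyzing timed systems using tree automata. *Logical Methods in Computer Science* 14(2:8), 2018. arXiv:1604.08443.

[5] S. Akshay, P. Gastin, S. N. Krishna, S. Roychowdhury. Revisiting underapproximate reachability for multipushdown systems. TACAS 2020.

[6] S. Akshay, P. Gastin, S. N. Krishna, I. Sarkar. Towards an efficient tree automata based technique for timed systems. CONCUR 2017. arXiv:1707.02297.

[7] R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

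[8] J. Bourgain, A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis* 23, 2013.

[9] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.

[10] P. Chini, J. Kolberg, A. Krebs, R. Meyer, P. Saivasan. On the complexity of bounded context switching. ESA 2017.

[11] A. Cyriac, P. Gastin, K. Narayan Kumar. MSO decidability of multi-pushdown systems via split-width. CONCUR 2012.

[12] E. D. Demaine, F. V. Fomin, M. Hajiaghayi, D. M. Thilikos. Subexponential parameterized algorithms on bounded-genus graphs and $H$-minor-free graphs. *Journal of the ACM* 52, 2005.

[13] V. Dujmović, A. Sidiropoulos, D. R. Wood. Layouts of expander graphs. *Chicago Journal of Theoretical Computer Science*, 2016. arXiv:1501.05020.

[14] T. A. Henzinger, P. W. Kopke, H. Wong-Toi. The expressive power of clocks. ICALP 1995.

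[15] R. Kannan. Unraveling $k$-page graphs. *Information and Control* 66, 1985.

[16] A. Lal, T. Reps. Reducing concurrent analysis under a context bound to sequential analysis. *Formal Methods in System Design* 35, 2009.

[17] M. Li. Simulating two pushdown stores by one tape in $O(n^{1.5}\sqrt{\log n})$ time. *Journal of Computer and System Sciences* 37, 1988.

[18] P. Madhusudan, G. Parlato. The tree width of auxiliary storage. POPL 2011.

[19] W. Ogden, R. J. Ross, K. Winklmann. An "interchange lemma" for context-free languages. *SIAM Journal on Computing* 14, 1985.

[20] N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory, Series B* 62, 1994.

[21] H. Seki, T. Matsumura, M. Fujii, T. Kasami. On multiple context-free grammars. *Theoretical Computer Science* 88, 1991.
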